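# Similarity Estimators Using Samples: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez, Viola and Wang (2023) estimate the similarity of two sets by the similarity of two filtered samples. Their main theorem asserts, for five measures, that this estimator is unbiased, and bounds its variance. We show that the theorem is false as stated, and we give a short proof of a corrected version for the same estimator and the same five measures. Bias and variance tend to zero as the samples grow, provided, for containment and the second Kulczynski coefficient, that the two sets have comparable sizes. The announced variance bound holds for fixed-size samples and for Affirmative Sampling if the similarity lies strictly between 0 and 1 and every non-empty part of the Venn diagram contains at least a fixed fraction of the union. One maximal inequality handles all five measures.

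## 1 Introduction

When many pairs of large sets must be compared, it pays to replace each set by a small sample. Broder [2] showed that hash-based samples give unbiased estimates of the Jaccard and containment indices. Martínez, Viola and Wang [8] extend this approach to other measures and to samples of variable size, such as those of Affirmative Sampling [7]. Their main theorem concerns the measures in Table 1.

**Table 1.** The five similarity measures. We set $0/0=0$.

| Measure | Definition |
|---|---|
| Jaccard | $J=\lvert A\cap B\rvert/\lvert A\cup B\rvert$ |
| Containment | $c(A,B)=\lvert A\cap B\rvert/\lvert A\rvert$ |
| Sørensen-Dice | $2J/(1+J)$ |
| Kulczynski 2 | $(c(A,B)+c(B,A))/2$ |
| Correlation | $c(A,B)\,c(B,A)$ |

Let $\sigma$ be the similarity of $A$ and $B$, let $\hat\sigma$ be its estimate from samples $\mathsf S_A$ and $\mathsf S_B$, and put

$$\varepsilon=\mathbb E\left\{\frac1{\min(|\mathsf S_A|,|\mathsf S_B|)}\right\}.$$

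Theorem 1 of [8] makes three claims:

- **(C1)** $\mathbb E\{\hat\sigma\}=\sigma$;
- **(C2)** $\mathbb V\{\hat\sigma\}\sim\sigma(1-\sigma)\cdot\mathcal O(\varepsilon)$;
- **(C3)** $\mathbb V\{\hat\sigma\}\to0$ under Affirmative Sampling, when $|A|,|B|\to\infty$.

**We do not prove this statement at its printed strength, because it is false.** Our results are the following. 1) Claims (C1) and (C2) fail for all five measures, and (C3) fails for containment and Kulczynski 2. 2) Claim (C3) and the asymptotic form of (C1) hold for the other three measures, and for all five when $|A|$ and $|B|$ are within a constant factor of each other. 3) Claim (C2) holds for fixed-size samples and Affirmative Sampling when $0<\sigma<1$ and no non-empty part of the Venn diagram becomes a vanishing fraction of $A\cup B$.

The argument outlined in [8] builds samples of several auxiliary sets ($A\cup B$, $A+B$, $A\times B$) and applies a lemma on uniform samples to each. Its details are deferred to [9], which we have not seen. Our proof needs neither $A+B$ nor $A\times B$, and it never determines the distribution of a filtered sample. We bound the error simultaneously for all large sample sizes, so that it does not matter how the size was chosen.

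The tools are classical. Martingale arguments for sampling without replacement appear in Serfling [11], and the reverse martingale used here is combined with Doob's inequality by Bardenet and Maillard [1]. Ting [12] also uses a uniform convergence result to carry consistency over from fixed to adaptive thresholds.

**Structure of the Paper.** Section 2 describes the samples and proves the maximal inequality. Section 3 states and proves the corrected theorem. Section 4 contains the counterexamples, and Sect. 5 a remark on exact unbiasedness.

## 2 Sampling

Every element $x$ has a hash value $h(x)$, and these values are independent and uniform in $[0,1]$. For a finite set $X$, let $X_j$ consist of its $j$ elements of largest hash. Ranks are counted from the largest hash downwards. We write

$$X^{\ge\tau}=\{x\in X\mid h(x)\ge\tau\},\qquad \tau_X=\min_{x\in X}h(x),\qquad \tau_\emptyset=0.$$

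A *sample* of $X$ is a set $\mathsf S=X_L$, where the size $L\ge1$ may depend on the hash values in any way.

Affirmative Sampling (AS) [7], with a fixed parameter $k$, reads the distinct elements of $X$ in a fixed order. It returns $X_L$, where $L$ counts the *$k$-records*, that is, the elements which on arrival are among the $k$ largest seen so far (see also [5]). The successive relative ranks in a random permutation are independent and uniform. Hence $L$ is a sum of independent Bernoulli variables with means $\min(1,k/i)$, $1\le i\le|X|$. It follows that

$$\mathbb E\{L\}\sim k\ln|X|,\qquad \mathbb V\{L\}\le\mathbb E\{L\},\qquad \Pr\{L<\mathbb E\{L\}/2\}\le e^{-\mathbb E\{L\}/8},\tag{1}$$

the last inequality being Chernoff's bound [10].

Such a sample need not be uniform. With $k=2$ and three elements, the first two are always sampled, while the third is sampled with probability $2/3$. The next lemma makes uniformity unnecessary.

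**Lemma 1.** *Let $P\subseteq X$, $\vartheta=|P|/|X|$ and $\vartheta_j=|P\cap X_j|/j$. For real $s>0$, let*

$$D=D(X,P,s)=\max_{s\le j\le|X|}|\vartheta_j-\vartheta|,$$

*an empty maximum being $0$. Then $\mathbb E\{D^2\}\le4\vartheta(1-\vartheta)/s$ and $\mathbb E\{D^4\}\le1/s^2$.*

*Proof.* Let $n=|X|$ and $\ell=\lceil s\rceil$. We may assume $\ell\le n$. Given the sets $X_n,\dots,X_j$, we obtain $X_{j-1}$ by deleting a uniformly chosen element of $X_j$. The conditional mean of $\vartheta_{j-1}$ is therefore $(j\vartheta_j-\vartheta_j)/(j-1)=\vartheta_j$, so $\vartheta_n,\vartheta_{n-1},\dots,\vartheta_\ell$ is a martingale. Doob's maximal inequality [4] gives, for $p>1$,

$$\mathbb E\{D^p\}\le\Big(\frac p{p-1}\Big)^p\,\mathbb E\{|\vartheta_\ell-\vartheta|^p\}.$$

The mean of a continuous convex function of a sample sum is no larger without replacement than with replacement [6, Theorem 4]. We may thus use binomial moments. With $v=\vartheta(1-\vartheta)\le1/4$,

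$$\mathbb E\{(\vartheta_\ell-\vartheta)^2\}\le\frac v\ell,\qquad 
\mathbb E\{(\vartheta_\ell-\vartheta)^4\}\le\frac{v(1-3v)+3(\ell-1)v^2}{\ell^3}\le\frac3{16\,\ell^2}.$$

Take $p=2$ and $p=4$. ∎

## 3 Estimating Similarity

Let $\mathsf S_A$ and $\mathsf S_B$ be samples of two non-empty sets $A$ and $B$, drawn with the same hash function. The estimator of [8] is

$$\hat\sigma=\sigma(\mathsf S_A^{\ge\tau},\mathsf S_B^{\ge\tau}),\qquad 
\tau=\max(\tau_{\mathsf S_A\setminus\mathsf S_B},\ \tau_{\mathsf S_B\setminus\mathsf S_A},\ \tau_{\mathsf S_A\cap\mathsf S_B}).$$

Since $\tau\ge\max(\tau_{\mathsf S_A},\tau_{\mathsf S_B})$, the filtered samples are just $A^{\ge\tau}$ and $B^{\ge\tau}$.

Write $W=A\cup B$, $C=A\cap B$ and $N=|W|$. We call $A\setminus B$, $B\setminus A$ and $C$ the *regions*, and we let $\delta N$ be the size of the smallest non-empty region. The imbalance of the two sets is measured by

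$$r=\frac N{\min(|A|,|B|)}\le\frac1\delta .$$

Put $\rho=r$ for containment and Kulczynski 2, and $\rho=1$ for the other three measures. We bound the mean squared error, which is the variance plus the squared bias.

**Theorem 1.** *Let $\sigma$ be any of the measures in Table 1.*

*(a) If the samples have fixed sizes or are drawn by AS, then*

$$\mathbb E\{(\hat\sigma-\sigma)^2\}\le192\,\rho\,\sigma(1-\sigma)\,\varepsilon+880\,\varepsilon^2/\delta^4 .$$

*(b) However the sample sizes are chosen, $\mathbb E\{(\hat\sigma-\sigma)^2\}\to0$ whenever $\varepsilon\to0$ and $\rho$ stays bounded. Under AS, $\varepsilon\to0$ as $|A|,|B|\to\infty$.*

If $0<\sigma<1$, then $\sigma\ge\delta^2$ and $1-\sigma\ge\delta/2$. So when $\delta$ is also bounded away from $0$, the last term in (a) is of lower order, and we obtain (C2).

The proof has two steps. We show that the error is small if enough elements pass the filter, and then that enough elements usually do. Let $M=|W^{\ge\tau}|$ be their number.

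**Lemma 2.** *For every real $m>0$,*

$$\mathbb E\{(\hat\sigma-\sigma)^2\}\le\frac{48\,\rho\,\sigma(1-\sigma)}m+\frac{44\,r^4}{m^2}+\Pr\{M<m\}.$$

*For Jaccard and Sørensen-Dice the middle term can be omitted.*

*Proof.* The proportions of $C$ in $W$, $A$ and $B$ are $J$, $a=c(A,B)$ and $b=c(B,A)$. Their estimates $\hat J,\hat a,\hat b$ are the proportions of $C$ in $W^{\ge\tau}$, $A^{\ge\tau}$ and $B^{\ge\tau}$. For $X\in\{W,A,B\}$, put

$$s_X=\frac{m|X|}{2N},\qquad D_X=D(X,C,s_X).$$

Let $G$ be the event that $|X^{\ge\tau}|\ge s_X$ for all three sets $X$.

Suppose that $M\ge m$ but $|A^{\ge\tau}|<s_A$. Then the proportion of $A$ in $W_M$ is less than half of $|A|/N$, so $D(W,A,m)>1/(2r)$. By Lemma 1 and Markov's inequality, this has probability at most $16r^4/m^2$. The same applies to $B$. As $|\hat\sigma-\sigma|\le1$, the complement of $G$ contributes at most $\Pr\{M<m\}+32r^4/m^2$ to the mean squared error.

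On $G$ we have $|\hat J-J|\le D_W$, $|\hat a-a|\le D_A$ and $|\hat b-b|\le D_B$. Lemma 1 gives

$$\mathbb E\{D_W^2\}\le\frac{8J(1-J)}m,\qquad 
\mathbb E\{D_A^2\}\le\frac{8N\,a(1-a)}{|A|\,m},\qquad 
\mathbb E\{D_B^2\}\le\frac{8N\,b(1-b)}{|B|\,m}.$$

Substituting in Table 1, we obtain the following bounds.

| Measure | Bound for $(\hat\sigma-\sigma)^2$ on $G$ | Its mean is at most |
|---|---|---|
| Jaccard | $D_W^2$ | $8\sigma(1-\sigma)/m$ |
| Containment | $D_A^2$ | $8r\sigma(1-\sigma)/m$ |
| Sørensen-Dice | $4D_W^2/(1+J)^2$ | $16\sigma(1-\sigma)/m$ |
| Kulczynski 2 | $(D_A^2+D_B^2)/2$ | $8r\sigma(1-\sigma)/m$ |
| Correlation | $3(b^2D_A^2+a^2D_B^2+D_A^2D_B^2)$ | $48\sigma(1-\sigma)/m+12r^2/m^2$ |

The third row uses $\sigma(1-\sigma)=2J(1-J)/(1+J)^2$, and the fourth uses the concavity of $x(1-x)$. For the fifth, note that

$$|A||B|-|C|N=|A\setminus B|\,|B\setminus A|\ge0.\tag{2}$$

Thus $bN/|A|\le1$, and $b^2\,\mathbb E\{D_A^2\}\le8ab(1-a)/m\le8\sigma(1-\sigma)/m$. The second term is symmetric. For the third term, Cauchy–Schwarz and Lemma 1 give $\mathbb E\{D_A^2D_B^2\}\le1/(s_As_B)\le4r^2/m^2$.

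Adding the two contributions proves the inequality. Jaccard and Sørensen-Dice involve only $\hat J$, so for them we can replace $G$ by the event $M\ge m$. ∎

**Lemma 3.** *Let $K=\min(|\mathsf S_A|,|\mathsf S_B|)$. For real numbers $0<m\le t$,*

$$\Pr\{M<m\}\le\Pr\{K<t\}+3\min\big(m/t,\ e^{-\delta(t-m)}\big).$$

*Proof.* Let $T=\lceil t\rceil$. We may assume $T\le N$, since otherwise $\Pr\{K<t\}=1$.

Suppose that $K\ge t$ and $M<m$. Inside $W_T$, the sets $\mathsf S_A\setminus\mathsf S_B$, $\mathsf S_B\setminus\mathsf S_A$ and $\mathsf S_A\cap\mathsf S_B$ then coincide with the three regions. The one that determines $\tau$ is non-empty and contained in $W_M\subseteq W_T$. Hence some region $R$ meets $W_T$, but only in ranks smaller than $m$.

We bound the probability of this event for a fixed non-empty region $R$ in two ways. Given the set $W_T$, any specified element of it has rank smaller than $m$ with probability at most $m/t$. Also, the ranks $\lceil m\rceil,\dots,T$ must all avoid $R$. There are more than $t-m$ of them, so this has probability at most $e^{-\delta(t-m)}$. A union bound over the regions finishes the proof. ∎

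*Proof of Theorem 1.* (a) Let $\mu=\min(\mathbb E\{|\mathsf S_A|\},\mathbb E\{|\mathsf S_B|\})$, and take $t=\mu/2$ and $m=\mu/4$. Then $\Pr\{K<t\}\le2e^{-\mu/8}$, by (1) for AS and trivially for fixed sizes. Lemmas 2 and 3 give

$$\mathbb E\{(\hat\sigma-\sigma)^2\}\le\frac{192\,\rho\,\sigma(1-\sigma)}\mu+\frac{704\,r^4}{\mu^2}+2e^{-\mu/8}+3e^{-\delta\mu/4}.$$

Since $e^{-x}\le x^{-2}$ for $x>0$, and $r\le1/\delta$, the last three terms add up to at most $880/(\delta^4\mu^2)$. Finally, $1/\mu\le1/\mathbb E\{K\}\le\varepsilon$ by Jensen's inequality.

(b) Markov's inequality gives $\Pr\{K<t\}\le t\varepsilon$. With $m=\varepsilon^{-1/3}$ and $t=\varepsilon^{-2/3}$, Lemma 3 yields $\Pr\{M<m\}\le4\varepsilon^{1/3}$. Lemma 2 now proves the claim for Jaccard and Sørensen-Dice, and for the other measures when $r$ is bounded.

For correlation, by passing to subsequences, it remains to consider $r\to\infty$. By (2), the correlation of two sets never exceeds their Jaccard index. Thus $\sigma\le J\le1/r$ and $\hat\sigma\le\hat J$, so that $|\hat\sigma-\sigma|\le1/r+|\hat J-J|$. This tends to $0$ in mean square.

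Under AS, $\varepsilon\le2/\mu+\Pr\{K<\mu/2\}$, which tends to $0$ by (1) as $|A|,|B|\to\infty$. ∎

## 4 Counterexamples

**Claims (C1) and (C2) fail for all five measures.** Let $|A|=|B|=n\ge k$ and $A\cap B=\{w\}$, and use AS with $k\ge5$. Suppose that $w$ has rank $j\le4$ in $W$. Then both samples contain $w$, and each contains an element of smaller hash that is absent from the other. Hence $\tau=h(w)$ and $\hat J=1/j$.

Each rank has probability $1/(2n-1)$. The four measures other than correlation are at least the Jaccard index, so they satisfy

$$\mathbb E\{\hat\sigma\}\ge\frac{1+\frac12+\frac13+\frac14}{2n-1}>\frac1n\ge\sigma.$$

For correlation, the case $j=1$ alone gives $\mathbb E\{\hat\sigma\}\ge1/(2n-1)>1/n^2=\sigma$. This refutes (C1).

For every measure, $\hat\sigma=1$ if $j=1$, and $\hat\sigma=0$ if $w\notin\mathsf S_A$. If $w\in\mathsf S_A$, then either $w$ has rank at most $n/4$ in $A$, or $|\mathsf S_A|>n/4$. Therefore

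$$\Pr\{w\in\mathsf S_A\}\le\frac14+\frac{4\,\mathbb E\{|\mathsf S_A|\}}n\le\frac12$$

for large $n$. With $\hat\sigma'$ an independent copy of $\hat\sigma$,

$$\mathbb V\{\hat\sigma\}=\tfrac12\mathbb E\{(\hat\sigma-\hat\sigma')^2\}\ge\Pr\{\hat\sigma=1\}\Pr\{\hat\sigma=0\}\ge\frac1{4n}\ge\frac\sigma4 .$$

As $\varepsilon\to0$, this refutes (C2). Since $\rho<2$ here, it also shows that the last term of Theorem 1(a) cannot be dropped.

**No other filter restores (C1).** The function $2x/(1+x)$ is strictly concave. If the same filtered samples gave unbiased estimates of both Jaccard and Sørensen-Dice, equality in Jensen's inequality would force $\hat J=J$ almost surely. For the sets above, this requires the filtered samples to cover all of $A\cup B$.

**Claim (C3) fails for containment and Kulczynski 2.** Use AS, and let

$$|B|=n,\qquad u=\lfloor\mathbb E\{|\mathsf S_B|\}/2\rfloor=\Theta(\log n),\qquad |A\cap B|=|A\setminus B|=\lfloor n/u\rfloor .$$

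Consider two events. The first is $u<|\mathsf S_B|<3u$, whose probability tends to $1$ by (1) and Chebyshev's inequality. The second is that $W_{3u}$ contains exactly one element $x$ of $A$, and that $x\in W_u$. Since $|A|/N\sim2/u$ and $u^2/N\to0$, its probability tends to $2e^{-6}$. This probability is shared equally by the cases $x\in B$ and $x\notin B$.

Suppose that both events occur. Then $\mathsf S_B\subseteq W_{3u}$, so no element of $A$ other than $x$ passes the filter. Two of the three sets defining $\tau$ are subsets of $A$, whose largest hash is $h(x)$. The third, $\mathsf S_B\setminus\mathsf S_A$, contains the element of rank $u+1$ in $W$. Hence $\tau\le h(x)$ and $A^{\ge\tau}=\{x\}$.

For both measures, it follows that $\hat\sigma\ge1/2$ if $x\in B$, and $\hat\sigma=0$ otherwise. Thus $\liminf\mathbb V\{\hat\sigma\}\ge e^{-12}/4$, although $|A|,|B|\to\infty$. So the condition on $\rho$ in Theorem 1(b) cannot be dropped either.

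## 5 Final Remarks

For the Jaccard index alone, (C1) and (C2) can be recovered with fixed sizes and a different filter. Take $\mathsf S_A=A_k$ and $\mathsf S_B=B_k$, where $2\le k\le\min(|A|,|B|)$, and keep the elements whose hash is *strictly* larger than $\max(\tau_{\mathsf S_A},\tau_{\mathsf S_B})$. This is the short combination of sketches of Cohen and Kaplan [3], who derive unbiased Jaccard estimators from it.

The martingale of Lemma 1 explains why it works. The number $M$ of elements kept is the first index $j$, going down from $N$, at which both $|A\cap W_j|<k$ and $|B\cap W_j|<k$. It is therefore a stopping time for that martingale (with $X=W$ and $P=C$), and $M\ge k-1$. By optional stopping, $\hat J=\vartheta_M$ is a conditional expectation of $\vartheta_{k-1}$. Hence

$$\mathbb E\{\hat J\}=J,\qquad\mathbb V\{\hat J\}\le\frac{J(1-J)}{k-1},$$

with no condition on $\delta$ or $r$.

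We have not tried to optimize the constants or the power of $\delta$ in Theorem 1. Lemma 2 holds for $\sigma(A^{\ge\tau},B^{\ge\tau})$ with any random threshold $\tau$, so analyzing another threshold only requires a replacement for Lemma 3.
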